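# Class-Dependent Limits of Self-Assessment: A Distribution-Free Frontier for Learned Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner might know how well it performs on average without knowing where it performs well. We show that this is impossible under distribution-free guarantees, even when the learner is given the covariate law and may choose its predictor to make assessment easy. Suppose a procedure uses $k$ labels and reports its realized loss, or its gain over a reference, with mean squared error (MSE) $R$. Then it can be converted, at a constant-factor cost in learning, into one that forecasts the same quantity at an individual test point with MSE $O(kR)$. A held-out sample gives the converse.

For every binary concept class, this principle determines the realizable learning–assessment frontier up to universal constants, at all labeled and unlabeled budgets. Abstention always attains it. With best-in-class error $\nu$ and a small fixed learning allowance, the optimal MSE is eventually of order $\nu/k+\rho/k^2$, where $\rho\ge1$ counts the arbitrarily large stars on which the class can vary independently. Adaptive label requests do not improve this rate.

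## 1 Introduction

Unlabeled data can show exactly how much a trained predictor differs from the one it replaces. Only labels show whether the differences are improvements. When labels are scarce, a learner can hedge. It can leave doubtful predictions unchanged and accept a larger error in exchange for knowing its own performance more precisely.

Cheng, Liu and Xie (2026) posed this exchange as a minimax problem in which learner and assessor are chosen together, under a constraint on learning error. For one Gaussian effect of uncertain sign, they found a $k^{-2}$ assessment floor and an abstention rule that removes it at the optimal leading-log cost. Their analysis depends on there being two candidate directions. We ask the general question: *for an arbitrary model class, which pairs of learning and assessment errors are attainable, and can anything do better than abstaining?*

We answer it in the distribution-free setting, with unlabeled covariates as the auxiliary data. The difficulty is the lower bound. Errors at different points may cancel, and a learner that knows the covariate law can shape its predictor to make them cancel. The target therefore changes whenever the learner does.

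The main contribution is a *localization theorem*: such cancellation is worth at most a constant factor. From any accurate assessor we extract a predictor together with a forecast of its loss at each test point. The theorem involves no hypothesis class and no dimension. It covers regression and classification, under realizable guarantees and under oracle inequalities with noise.

For binary classes it yields the whole frontier in terms of one integer-valued profile. Familiar classes behave very differently. The frontier is flat for halfspaces, decays like an inverse logarithm for conjunctions, and drops to zero for parities.

## 2 Data, reference, and realized targets

Let $q$ be a law on $\mathcal X\times\mathcal Y$ with covariate marginal $P$, where $\mathcal Y$ lies in a Euclidean space. A procedure receives $k\ge2$ independent labeled examples and $n$ further covariates. We put $N=n+k$, and $n=\infty$ means that $P$ is revealed. Using all of this and an independent seed, the procedure outputs a predictor $a$ and a report $g$. We assume the usual measurability conditions. The constants $C$, and those hidden in $\asymp$, are universal.

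**Targets.** A *score* is a function
$$\tau(x,a,y)=\alpha(x,y)+c_1\|a\|^2+c_2\langle a,y\rangle .$$
The realized target and the realized learning loss are
$$T=\int\tau(x,a(x),y)\,dq,\qquad L=\int\|a(x)-y\|^2\,dq .$$
Both depend on the training data. Scores include the squared loss and the gain $\|b(x)-y\|^2-\|a-y\|^2$ over a fixed reference $b$.

**Distribution-free guarantees.** An *envelope* is a functional $q\mapsto\inf_j\int\psi_j\,dq$, for any family of functions $\psi_j$ with values in $[0,\infty]$. A bound $\eta$ that is promised only when some $h\in\mathcal H$ labels perfectly is the envelope with $\psi_h=\eta+\infty\cdot\mathbf 1\{h(x)\ne y\}$. Oracle bounds $\inf_h\{C\,L(h)+\mathrm{pen}(h)\}$ are also envelopes.

**Binary classes.** For $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, a predictor $a:\mathcal X\to[-1,1]$ outputs $+1$ with probability $(1+a(x))/2$. Its error, and its gain over a reference $b:\mathcal X\to\{-1,0,1\}$, are
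$$\mathrm{err}(a)=\int\frac{1-a(x)y}2\,dq,\qquad G_b=\mathrm{err}(b)-\mathrm{err}(a)=\int\frac{(a(x)-b(x))y}2\,dq .$$
For the fair coin $b\equiv0$, assessing $G_b$ means assessing the error itself. In that case we drop the subscript $b$.

Let $\mathcal Q_\nu$ consist of the laws with $\mathrm{err}(h)\le\nu$ for some $h\in\mathcal H$. The realizable frontier is
$$\mathcal R_b(k,n,\eta)=\inf\Big\{\sup_{q\in\mathcal Q_0}\mathbb E(g-G_b)^2:\ \sup_{q\in\mathcal Q_0}\mathbb E\,\mathrm{err}(a)\le\eta\Big\},$$
where the infimum is over procedures and $\inf\varnothing=\infty$.

**The profile.** For finite $S\subseteq\mathcal X$, an *arc* is an ordered pair $(u,v)$ of labelings in $\mathcal H|_S$ that differ at exactly one point $x$, with $v(x)\ne b(x)$. We call $u$ its tail and $v$ its head. A *$(j,z)$-core* is a pair of nonempty, possibly overlapping sets $U,V\subseteq\mathcal H|_S$ such that

- every $u\in U$ has at least $j$ arcs into $V$, and
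- every $v\in V$ has more than $z$ arcs from $U$.

Let $D_b(k,z)$ be the largest integer $j\ge1$ for which a $(j,z)$-core exists with $2\le|S|\le k$, and zero if there is none. It is nonincreasing in $z$.

## 3 A learning–assessment frontier for every class

The first result is a reduction between two decision problems. The second evaluates the frontier at finite budgets. The third treats noise and adaptive labeling at large budgets.

**Theorem 1 (Localization of assessment).** *Fix any score $\tau$.*

*(i) Let $\eta(\cdot)$ and $R(\cdot)$ be envelopes. Suppose that a procedure with $k$ labels and any $n\le\infty$ satisfies*
$$\mathbb E_qL\le\eta(q),\qquad \mathbb E_q(g-T)^2\le R(q)\qquad\text{for all }q.$$
*Then some deterministic rule, using $k$ labels and no unlabeled data, outputs functions $\tilde a$ and $\gamma$ with*
$$\mathbb E_q\|\tilde a(X)-Y\|^2\le C\eta(q),\qquad \mathbb E_q\big(\gamma(X)-\tau(X,\tilde a(X),Y)\big)^2\le CkR(q)$$
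*whenever both bounds are finite. Here $(X,Y)\sim q$ is a fresh example.*

*(ii) Conversely, suppose a rule trained on $k$ labels has these two errors at most $\eta(q)$ and $kR(q)$. Then $k$ more labels and knowledge of $P$ give a procedure with $\mathbb E_qL\le\eta(q)$ and $\mathbb E_q(g-T)^2\le R(q)$.*

For scalar regression, the gain is affine in $y$ with slope $2(a-b)$, so forecasting it amounts to forecasting the label wherever $a\ne b$. Hence, for any noiseless class and known $P$, the minimax risk for the realized gain is
$$\frac1k\,\inf_{a,\hat y}\ \sup_q\ \mathbb E\big[(a(X)-b(X))^2(\hat y(X)-Y)^2\big]\quad\text{subject to }\sup_q\mathbb EL\le\eta,$$
up to constant factors in the risk, in $k$ and in $\eta$. A repair is assessable to the extent that it departs from the reference only where the label is predictable.

For a binary class, define
$$F_b(\eta)=\inf\left\{\frac{D_b(k,z)}{k^2}+\frac z{kN}\ :\ z\ge0,\ \ z+D_b(k,z)\le k\eta\right\}.$$

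**Theorem 2 (Finite-budget frontier).** *For every $\mathcal H$, all $k\ge2$, $0\le n\le\infty$ and $0<\eta\le1/896$,*
$$C^{-1}F(C\eta)\ \le\ \mathcal R(k,n,\eta)\ \le\ C\,F(\eta/2).$$
*When $n=\infty$, the same bounds hold for $\mathcal R_b$ and $F_b$ with any reference $b$. Algorithm 1 attains the upper bound.*

Let $d\ge2$ be the VC dimension. Let $\mathfrak s$ be the star number (Hanneke and Yang, 2015), the largest number of neighbors at Hamming distance one that a labeling in any $\mathcal H|_S$ has. Appendix B.3 derives three consequences.

* With $n=0$ and $k\eta\ge8d$, we have $\mathcal R\asymp d/k^2$. Without unlabeled data, a larger allowance buys nothing.
* With $n=\infty$ and $k\eta\ge8d$,
$$\frac{D(k,Ck\eta)}{Ck^2}\le\mathcal R\le\frac{C\,D(k,k\eta/4)}{k^2}.\tag{1}$$
* With $n=\infty$, we have $\mathcal R\ge1/(Ck^2)$ when $Ck\eta<\min(\mathfrak s,k)$, and $\mathcal R=0$ when $k\eta\ge2\mathfrak s$. The $k^{-2}$ floor thus holds for every such class, and the star number sets the price of removing it.

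A simpler quantity governs large budgets. An *$r\times s$ array* consists of $rs$ distinct points in $r$ rows of length $s$, and a base $v\in\mathcal H$ that differs from $b$ at all of them. We require that $\mathcal H$ realize every labeling obtained from $v$ by flipping at most one point per row. The *star rank* $\rho_b$ is the largest $r$ for which such arrays exist for every $s$. A column is shattered, so $\rho_b\le d$.

Let $\mathcal R^{\rm fix}_b$ be the minimax risk over $\mathcal Q_\nu$, with $P$ known, under the constraint $\sup_q\mathbb E\,\mathrm{err}(a)\le\nu+\eta$. Let $\mathcal R^{\rm ad}_b$ also allow the $k$ labels to be requested adaptively from an unlimited i.i.d. pool.

**Theorem 3 (Noise and adaptive labeling).** *Suppose $d<\infty$ and $\rho_b\ge1$. There are $\kappa>0$ and $k_0$, depending only on $(\mathcal H,b)$, such that*
$$\mathcal R_b^{\rm ad}\asymp\mathcal R_b^{\rm fix}\asymp\frac\nu k+\frac{\rho_b}{k^2}$$
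*whenever $k\ge k_0$, $\eta\ge k^{-\kappa}$ and $\nu+\eta\le1/32$.*

## 4 Abstention and reweighting: construction and proof mechanism

If $a(x)\in\{b(x),-1,1\}$ for all $x$, then
$$G_b=\frac12\int|a-b|\,dP-\int|a-b|\,\mathbf 1\{a\ne y\}\,dq.\tag{2}$$
The first term needs no labels. The second is supported on *committed mistakes*, the event $a(X)\notin\{b(X),Y\}$. Call its probability $W$. An average over $m'$ held-out labels estimates the second term with variance at most $4W/m'$.

Fix $z$ and put $j=D_b(k,z)$. Appendix B.1 shows that on each $S$, every arc can be charged to its tail or its head so that no labeling is charged more than $j$ times as a tail or $z$ times as a head.

> **Algorithm 1: Abstention with a held-out correction**
>
> **Train.** Use $m=\lfloor k/2\rfloor$ labeled examples. For a test point $x$, let $S$ consist of their covariates and $x$.
>
> **Predict.** If the training labels determine the label of $x$, output it. Otherwise two labelings of $S$ remain. If an arc $(u,v)$ between them is charged to its tail, output $v(x)$, breaking ties in a fixed way. If none is, output $b(x)$.
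>
> **Report.** Evaluate (2), estimating its second term from the remaining labels. For finite $n$, estimate its first term from the $N-m$ unused covariates.

**Why an assessor must locate the errors.** Give each point of a sample a slightly random weight, and run the procedure on the resulting law. When a point goes unlabeled, the correlation between its weight and the report reveals the loss that the assessor implicitly assigns to it. These random perturbations are orthogonal. Bessel's inequality therefore bounds the *sum* of the squared errors of all these implicit guesses by one MSE.

**Why the learner cannot compensate.** The learner sees the weights and may respond to them. The guess then concerns a signed average of its responses, with bounded coefficients of total mass one. That average is another accurate predictor. Since the score couples $a$ and $y$ linearly, the guess is a valid forecast for it.

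## 5 The reference changes what can be assessed

Cheng, Liu and Xie found that the oracle potential can be easier to assess than the realized gain. This order can reverse. In the realizable binary problem, the oracle potential is $\mathrm{err}(b)$.

**Corollary 4.** *Let $\mathcal H$ be the axis-parallel boxes in $\mathbb R^p$, $p\ge2$. Take $b\equiv-1$, $n=\infty$ and $Cp/k\le\eta\le1/C$. The minimax assessment risk is zero for the realized gain. It has order $p/k^2$ for the realized error and for the oracle potential.*

## 6 Worked classes

The following frontiers are for the realized error with $n=\infty$. All three classes have VC dimension of order $p\ge2$. Appendix D gives the proofs.

| Class | Range of $k\eta$ | Order of $\mathcal R$ |
|---|---|---|
| Halfspaces in $\mathbb R^p$ | $Cp$ to $k/C$ | $p/k^2$ |
| Monotone conjunctions on $\{0,1\}^p$ | $Cp$ to $\min(k,2^{p/5})/C$ | $\dfrac{p}{k^2\log(k\eta/p)}$ |
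| Parities on $\{0,1\}^p$ | at least $2p$ | $0$ |

A ReLU architecture with $p$ parameters has $\rho\le p$ at any depth, although its VC dimension can grow like $p$ times the depth (Bartlett et al., 2019). In the regime of Theorem 3, the optimal MSE is therefore $O(\nu/k+p/k^2)$, with no depth factor.

## 7 Scope and interpretation

**The quantifier over marginals matters.** Let $\mathcal H$ be the subsets of exactly $d$ points of a finite domain, and fix the uniform marginal. A learner that memorizes the observed positives knows its error exactly without knowing where it errs. Theorem 1 says that such coincidences cannot persist across reweightings.

**Structured noise is a separate problem.** A guarantee that assumes well-specified Gaussian noise is not an envelope. Our results therefore do not contain the exponential frontier of Cheng, Liu and Xie.

**What is not claimed.** The constants are not sharp, and the attaining rules need not be efficient. Theorem 3 concerns class-dependent large $k$, and we do not determine the adaptive frontier at finite budgets. For the error target, abstention means tossing a coin. For a deterministic reference, the attaining predictors are deterministic.

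## 8 Relation to earlier work

**Assessing a trained predictor.** The joint criterion, the floor and the use of abstention to lower it come from Cheng, Liu and Xie (2026). Cai and Guo (2018) bound loss estimation in sparse regression, and Bates, Hastie and Tibshirani (2024) separate realized from average error. Gastpar et al. (2024) characterize estimability by a conditional variance when the algorithm and the prior are fixed. Nachum, Urbanke and Weinberger (2026) prove lower bounds for cross-validation. Kääriäinen (2005) obtains error bounds from unlabeled data, and Talwar (2026) studies evaluating a given model from few fresh samples. We know of no earlier converse over all learners and assessors that is tight for every class.

**Abstention.** Error-free abstention goes back to Rivest and Sloan (1988), and its optimal rate is governed by the star number (Hanneke, 2016). Algorithm 1 adapts the one-inclusion method of Haussler, Littlestone and Warmuth (1994). Jiang (2026) applies related ideas to the reject option. Appendix C adapts the tuple probabilities of Hanneke (2012) and Goel et al. (2023), and the counting argument of Erdős (1964). Arrays resemble the patterns that define dp-rank in model theory.

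**Estimation tools.** Theorem 1(ii) is the classical difference estimator, also used in prediction-powered inference (Angelopoulos et al., 2023). Recovering summands from accurate random sums by Parseval's identity appears in reconstruction attacks (Dwork and Yekhanin, 2008). Appendix B.2 uses the van Trees argument (Gill and Levit, 1995). The step particular to our problem is the signed average, which handles a target chosen by a learner that sees the perturbation.

## 9 Conclusion

Under distribution-free guarantees, assessing a predictor is equivalent to forecasting its loss point by point. For binary classes, this makes abstention with a held-out correction optimal and reduces the frontier to the profile $D_b$. A comparable characterization under structured label noise remains open.

## References

Angelopoulos, Bates, Fannjiang, Jordan and Zrnic (2023). Prediction-powered inference. *Science*.

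Bartlett, Harvey, Liaw and Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.

Bates, Hastie and Tibshirani (2024). Cross-validation: what does it estimate and how well does it do it? *JASA*.

Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probab. Statist.*

Cai and Guo (2018). Accuracy assessment for high-dimensional linear regression. *Ann. Statist.*

Cheng, Liu and Xie (2026). Target-dependent limits of causal repair: a leading-log frontier in a Gaussian model. arXiv:2610.00424.

Dwork and Yekhanin (2008). New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*.

Erdős (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.*

Gastpar, Nachum, Shafer and Weinberger (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.

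Gill and Levit (1995). Applications of the van Trees inequality. *Bernoulli*.

Goel, Hanneke, Moran and Shetty (2023). Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119.

Goldberg and Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.

Hanneke (2012). Activized learning. *JMLR*.

Hanneke (2016). Refined error bounds for several learning algorithms. *JMLR*.

Hanneke and Yang (2015). Minimax analysis of active learning. *JMLR*.

Haussler, Littlestone and Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*

Jiang (2026). Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653.

Kääriäinen (2005). Generalization error bounds using unlabeled data. *COLT*.

Nachum, Urbanke and Weinberger (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

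Rivest and Sloan (1988). Learning complicated concepts reliably and usefully. *AAAI*.

Talwar (2026). Toward a theory of evaluability. arXiv:2611.10996.

## Appendix A: From an aggregate report to pointwise forecasts

### A.1 A randomly reweighted sample

Fix a list $(x_0,y_0),\dots,(x_k,y_k)$, with repetitions allowed. Draw $w_1,\dots,w_k$ independently with density $30(w-1)^2(2-w)^2$ on $[1,2]$. This density has mean $3/2$, variance $1/28$ and Fisher information $40$. Put
$$p_i=\frac{w_i}{4k}\quad(1\le i\le k),\qquad p_0=1-\sum_{i=1}^kp_i\ge\frac12,\qquad \hat q=\sum_{i=0}^kp_i\,\delta_{(x_i,y_i)}.$$
Run the procedure on $\hat q$, and compute $T$ and $L$ under $\hat q$. Write $\mathbb E^*$ for expectation over the weights, the simulated data and the seed.

**Lemma 5.** *There are $(\tilde a_i,\gamma_i)$, $1\le i\le k$, each a function of the list with $y_i$ deleted, such that whenever $\mathbb E^*L$ and $\mathbb E^*(g-T)^2$ are finite,*
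$$\|\tilde a_i-y_i\|\le56\,\mathbb E^*\|a(x_i)-y_i\|,\tag{3}$$
$$\sum_{i=1}^k\big(\gamma_i-\tau(x_i,\tilde a_i,y_i)\big)^2\le896\,k^2\,\mathbb E^*(g-T)^2.\tag{4}$$
*The construction commutes with permutations of $1,\dots,k$.*

*Proof.* Generate each of the $k$ labeled draws in two steps. First propose each $i\ge1$ with probability $1/(2k)$, and propose $0$ otherwise. Then keep a proposed $i\ge1$ with probability $w_i/2$, and otherwise replace it by $0$. The resulting index has law $(p_i)$.

Let $O_i$ be the event that $i$ is never proposed. The events $O_1,\dots,O_k$ are jointly independent of the weights, and $\Pr(O_i)=(1-1/(2k))^k\ge1/2$. On $O_i$, neither $a$ nor $g$ depends on $y_i$, because the marginal and the unlabeled data involve no labels.

The variables $\phi_i=(w_i-3/2)\mathbf 1_{O_i}$ are therefore orthogonal, and
$$\mathbb E^*\phi_i^2=\mathbb E^*[\phi_iw_i]=\mu,\qquad \mu:=\Pr(O_i)/28\ge1/56 .$$
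Put $\omega_i=\phi_iw_i/\mu$, so that $\mathbb E^*\omega_i=1$ and $|\omega_i|\le56$. Define
$$\tilde a_i=\mathbb E^*[\omega_i\,a(x_i)].$$
Since $\tilde a_i-y_i=\mathbb E^*[\omega_i(a(x_i)-y_i)]$, inequality (3) follows.

Write $\tau_l=\tau(x_l,a(x_l),y_l)$. The form of the score gives
$$\mathbb E^*[\omega_i\tau_i]=\tau(x_i,\tilde a_i,y_i)+\beta_i,\qquad \beta_i=c_1\big(\mathbb E^*[\omega_i\|a(x_i)\|^2]-\|\tilde a_i\|^2\big).$$
Define
$$\gamma_i=\frac{4k}\mu\,\mathbb E^*\Big[\phi_i\Big(g-\sum_{0\le l\le k,\ l\ne i}p_l\tau_l\Big)\Big]-\beta_i .$$
The integrands defining $\tilde a_i$, $\beta_i$ and $\gamma_i$ vanish off $O_i$, so none depends on $y_i$. They are integrable under the stated hypothesis. If one is not integrable, set $(\tilde a_i,\gamma_i)=(0,0)$.

Since $T=\sum_lp_l\tau_l$ and $\phi_ip_i=\mu\omega_i/(4k)$,
$$\mathbb E^*[\phi_i(g-T)]=\frac\mu{4k}\big(\gamma_i-\tau(x_i,\tilde a_i,y_i)\big).$$
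By Bessel's inequality, the squares of the left sides sum to at most $\mu\,\mathbb E^*(g-T)^2$. This gives (4), because $16/\mu\le896$. ∎

### A.2 Proof of Theorem 1

(i) Place the $k$ training examples in positions $0,\dots,k-1$ and the test covariate $x$ in position $k$. Set $(\tilde a(x),\gamma(x))=(\tilde a_k,\gamma_k)$. This does not use the test label.

For a test example drawn from $q$, the whole list is i.i.d. and independent of the weights. Hence $\mathbb E\int\psi\,d\hat q=\int\psi\,dq$ for every $\psi\ge0$. An expected infimum is at most the infimum of the expectations, so
$$\mathbb E\,\mathbb E^*L\le\mathbb E\,\eta(\hat q)\le\eta(q),\qquad \mathbb E\,\mathbb E^*(g-T)^2\le\mathbb E\,R(\hat q)\le R(q).$$
Lemma 5 thus applies almost surely. By exchangeability, the expected error at position $k$ equals the expected average error over positions $1,\dots,k$.

Inequality (4) bounds the forecast error by $896\,kR(q)$. Inequality (3), Jensen's inequality and $p_i\ge1/(4k)$ bound the prediction error by $4\cdot56^2\eta(q)$.

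(ii) Output $\tilde a$. Using the $k$ new examples, report
$$g=\int\gamma\,dP+\frac1k\sum_{i=1}^k\big(\tau(X_i,\tilde a(X_i),Y_i)-\gamma(X_i)\big).$$
Given the training data, this is unbiased for $T$. Its variance is at most $1/k$ times the mean squared forecast error. ∎

## Appendix B: The finite-budget frontier

### B.1 Upper bound in Theorem 2

Fix $z$ with $z+j\le k\eta/2$, where $j=D_b(k,z)$. For $2\le|S|\le k$, start from $U=V=\mathcal H|_S$. While both sets are nonempty, they do not form a $(j+1,z)$-core. So some $u\in U$ has at most $j$ arcs into $V$, or some $v\in V$ has at most $z$ arcs from $U$. Charge those arcs to it, and delete it from $U$ or $V$ respectively. This produces the charging used by Algorithm 1.

Let $h$ be the true concept and put $A=P(a=b\ne h)$. Among $m+1$ i.i.d. points, predict each from the others. The set $S$ is the same each time, and a repeated point is predicted correctly. A committed mistake uses an arc charged to $h|_S$ as a tail. An output $b(x)\ne h(x)$ uses an arc charged to $h|_S$ as a head. By exchangeability and $m+1\ge k/2$,
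$$\mathbb EW\le2j/k,\qquad \mathbb EA\le2z/k,\qquad \mathbb E\,\mathrm{err}(a)\le\mathbb E(W+A)\le\eta .$$

The held-out term in (2) has MSE at most $8\,\mathbb EW/k\le16j/k^2$. For $n=\infty$ there is no other error. For finite $n$ and $b\equiv0$, the first term of (2) is $(1-A)/2$. Its estimate has MSE at most $\mathbb EA/(2N)\le z/(kN)$. Taking the infimum over $z$ proves the bound, for every $\eta>0$. ∎

### B.2 Lower bound in Theorem 2

Take a feasible procedure with worst-case MSE $R<\infty$. Take any $(j,z)$-core $(U,V)$ on $S$, with $2\le|S|\le k$, and let $\mathcal E$ be its set of arcs from $U$ to $V$. Then
$$|\mathcal E|\ge j|U|,\qquad |\mathcal E|>z|V|.$$
Choose $x_0\in S$ carrying at most half of the arcs. List the other points of $S$ once each among $x_1,\dots,x_k$, and fill the remaining positions with $x_0$.

For each $h\in\mathcal H|_S$, apply Lemma 5 with $y_i=h(x_i)$ and $\tau=(a-b(x))y/2$. Every $\hat q$ is realizable. Put $\ell_i=|a(x_i)-y_i|/2$ and $\lambda=1/224$, and define
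$$B_h=\{i\ge1:\mathbb E^*\ell_i>\lambda\},\qquad K_h=\{i\ge1:|\gamma_i-\tau(x_i,\tilde a_i,y_i)|\ge1/4\}.$$
Since $\mathrm{err}(a)=\sum_ip_i\ell_i$, we have $|B_h|\le4k\eta/\lambda$. By (4), $|K_h|\le J:=16\cdot896\,k^2R$.

**The unlabeled budget.** Suppose that $n<\infty$ and $b\equiv0$. The assessment error is
$$e=g-\tfrac12+\sum_{i=0}^kp_i\ell_i .$$
Here $g$ and the $\ell_i$ depend on the weights only through the $N$ sampled indices. With the indices and seed held fixed, $\partial e/\partial w_i=(\ell_i-\ell_0)/(4k)$. Also $\mathbb E^*\ell_0\le2\eta\le\lambda/2$.

Let $f$ be the joint density of the weights and indices, and put $\Sigma=\sum_{i\in B_h}\partial_{w_i}\log f$. The weight density vanishes at both endpoints, so integration by parts gives
$$-\mathbb E^*[e\Sigma]=\sum_{i\in B_h}\frac{\mathbb E^*(\ell_i-\ell_0)}{4k}\ge\frac{\lambda|B_h|}{8k}.$$
Prior and sampling information add. Using $|B_h|\le k\le N$,
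$$\mathbb E^*\Sigma^2=40|B_h|+\frac N{16k^2}\,\mathbb E^*\Big[\sum_{i\in B_h}\frac1{p_i}+\frac{|B_h|^2}{p_0}\Big]\le\frac{41N|B_h|}k .$$
Cauchy–Schwarz now gives $|B_h|\le CkNR$.

In all cases, then, $|B_h|\le Z$, where $Z=C\min(k\eta,kNR)$ for finite $n$ and $Z=Ck\eta$ for $n=\infty$.

**Counting arcs.** Let $(u,v)\in\mathcal E$ be an arc at $x_i\ne x_0$. The lists for $u$ and $v$ differ only in $y_i$, so they share $(\tilde a_i,\gamma_i)$. If $i\notin B_v$, then (3) gives $|\tilde a_i-v(x_i)|\le1/2$. This has two consequences.

1. We have $|\tilde a_i-u(x_i)|\ge3/2$, so $i\in B_u$.
2. The scores under the two labels differ by $|\tilde a_i-b(x_i)|\ge1/2$, so $i\in K_u\cup K_v$.

It follows that
$$|\mathcal E|/2\le Z|V|+Z|U|\qquad\text{and}\qquad|\mathcal E|/2\le Z|V|+J|U|+J|V|.$$
Use the first inequality if $J>Z$ and the second otherwise. This gives
$$|\mathcal E|/2\le\min(J,Z)\,|U|+2Z|V| .$$
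For $z=8Z$, the last term is at most $|\mathcal E|/4$, so $j\le4\min(J,Z)$.

The core was arbitrary, so $D_b(k,8Z)\le4\min(J,Z)$. Thus $z=8Z$ satisfies $z+D_b(k,z)\le12Z\le Ck\eta$, and
$$F_b(C\eta)\le\frac{4J}{k^2}+\frac{8Z}{kN}\le CR .\qquad∎$$

### B.3 Consequences

The graph of neighboring labelings in $\mathcal H|_S$ has an orientation with all out-degrees at most $d$ (Haussler, Littlestone and Warmuth, 1994). Every core therefore has $|\mathcal E|\le d|U|+d|V|$, which gives $D(k,2d)\le2d$. So $z=k\eta/4$ is feasible for $F(\eta/2)$ when $k\eta\ge8d$. Together with monotonicity of $D$, this proves (1).

For $n=0$, the objective defining $F$ is $(z+D(k,z))/k^2$. It is at most $4d/k^2$ at $z=2d$. It is always at least $d/k^2$, because a shattered set gives a $(d,z)$-core for $z<d$.

Finally, $D(k,\mathfrak s)=0$, while a star with $\min(\mathfrak s,k)$ leaves is a $(1,z)$-core for every smaller $z$.

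## Appendix C: Star rank, noise, and adaptive labeling

Write $\rho=\rho_b$. Since $\mathcal R_b^{\rm ad}\le\mathcal R_b^{\rm fix}$, Theorem 3 follows from an upper bound for fixed sampling and a lower bound for adaptive sampling.

### C.1 Small deviations cover few tuples

Put $r=\rho+1$, and fix $s\ge2$ such that no $r\times(s-1)$ array exists. Fix $v\in\mathcal H$ and $\delta>0$, and let
$$\Delta_h=\{x:v(x)\ne b(x),\ h(x)\ne v(x)\}.$$
Call an $r$-tuple *covered* if all its entries lie in one $\Delta_h$ with $h\in\mathcal H$ and $P(\Delta_h)\le\delta$.

**Lemma 6.** *The covered tuples have $P^r$-measure at most $(rs^{r+1}\delta)^{1/s^r}$.*

*Proof.* Call this measure $\theta$, and draw an $r\times s$ table of independent points from $P$. A transversal picks one position in each row. Jensen's inequality, applied one row at a time, shows that all $s^r$ transversals are covered with probability at least $\theta^{s^r}$.

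Assign a witness $\Delta_h$ to each covered tuple. A position outside a transversal is independent of that transversal, so it falls in the witness with probability at most $\delta$. Suppose $\theta^{s^r}>rs^{r+1}\delta$. By a union bound, some table has every transversal covered by a witness that contains no other position.

The points of this table are distinct, since any two positions are separated by some transversal. All of them satisfy $v\ne b$. Delete the last column. Any choice of at most one remaining point per row extends to a transversal through the deleted column. The remaining points thus form an $r\times(s-1)$ array, a contradiction. ∎

### C.2 Upper bound

Use three batches of $m=\lfloor k/3\rfloor$ labels. The third is reserved for the report (2), which then has MSE at most $4\,\mathbb EW/m$.

Let $v$ minimize empirical error on the first batch, and put $\epsilon=d\log k/k$. The relative VC inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5.1) gives
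$$\mathrm{err}(v)\le\nu+C(\sqrt{\nu\epsilon}+\epsilon)\quad\text{with probability at least }1-k^{-2}.\tag{5}$$
If $\nu\ge\epsilon$, output $a=v$. Then $\mathbb EW\le C\nu$, and the learning constraint holds for large $k$ whenever $\kappa<1/2$.

Suppose now that $\nu<\epsilon$, and let $h^*\in\mathcal H$ have error at most $\nu$. On the event (5), both $\mathrm{err}(v)$ and $P(v\ne h^*)$ are at most $\delta:=C\epsilon$. Define $\zeta$ by
$$\zeta^{r+1}=(rs^{r+1}\delta)^{1/s^r},$$
so that $\zeta<1$ for large $k$.

Call a tuple of length $i\le r$ *light* if appending $r-i$ independent points from $P$ makes it covered with probability at most $\zeta^{r+1-i}$. The empty tuple is light by Lemma 6, and a covered $r$-tuple is not light. For a light tuple $\mathbf x$ of length at most $\rho$, Markov's inequality shows that
$$A(\mathbf x)=\{x:(\mathbf x,x)\text{ is not light}\}$$
has mass at most $\zeta$.

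Let $\mathcal A$ be the union of the sets $A(\mathbf x)$ over all light tuples of length at most $\rho$ formed from second-batch points at which $v$ errs. Output $a=b$ on $\mathcal A$ and $a=v$ elsewhere.

**Learning.** Condition on a first batch satisfying (5). The number $M$ of second-batch errors is binomial with mean $O(d\log k)$, and $P(\mathcal A)\le\zeta(1+M)^\rho$. With a class-dependent implied constant,
$$\mathbb E\,\mathrm{err}(a)\le k^{-2}+\delta+O(\zeta\log^\rho k).$$
This is at most $k^{-\kappa}$ for large $k$ if $0<\kappa<1/((r+1)s^r)$.

**Committed mistakes.** Add a test example to the second batch. Call index $i$ *missed* if $Y_i=h^*(X_i)$, $X_i\in\Delta_{h^*}$, and $X_i$ lies outside the set $\mathcal A$ built from the other $m$ examples.

Suppose $r$ distinct indices $i_1,\dots,i_r$ were missed. The classifier $v$ errs at each of them. By induction on $l$, every tuple $(X_{i_1},\dots,X_{i_l})$ is then light. But the full tuple is covered by $\Delta_{h^*}$, a contradiction. So at most $\rho$ indices are missed.

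A committed mistake requires that $Y\ne h^*(X)$ or that the test index is missed. Exchangeability gives
$$\mathbb EW\le\nu+\frac\rho{m+1}+k^{-2}.$$
The MSE is therefore at most $C(\nu/k+\rho/k^2)$. ∎

### C.3 Lower bound

**The rank term.** For $k\ge\rho$, take a $\rho\times s$ array with base $v$ and $s=\lceil8k/\rho\rceil$. It has $t=\rho s\in[8k,9k]$ points. Let $P$ be uniform on them. Independently in each row, flip nothing with probability $1/2$, and otherwise flip one uniformly chosen point.

Given any adaptive transcript, the rows remain independent, because the likelihood is a product of row-wise consistency conditions. Consider a row in which no flip has been seen. It is unflipped with posterior probability at least $1/2$, and each of its unqueried points is flipped with posterior probability at least $1/(2s)$. Flipping $x$ changes the gain by $|a(x)-b(x)|/t$ in absolute value. The posterior variance of the gain is therefore at least
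$$\frac1{4st^2}\sum(a(x)-b(x))^2,$$
where the sum is over unqueried points in such rows.

In expectation, $t/2$ points lie in unflipped rows. At most $k\le t/8$ of them are queried. Any of them with $a(x)v(x)<1/2$ has loss above $1/4$, so these number at most $4t(\nu+\eta)\le t/8$ in expectation. The others have $|a(x)-b(x)|\ge1/2$, since $b(x)v(x)\le0$. The Bayes risk is thus at least
$$\frac1{4st^2}\cdot\frac14\cdot\frac t4=\frac{\rho}{64t^2}\ge\frac\rho{Ck^2}.$$

**The noise term.** For $\nu<1/k$, the rank term dominates. Otherwise let $P$ be a point mass at an array point $x$. Flip the label $v(x)$ with probability $\nu_0=\nu$ or $\nu_1=\nu-\frac14\sqrt{\nu/k}$. The divergence of the second transcript law from the first is at most
$$\frac{k(\nu_0-\nu_1)^2}{\nu(1-\nu)}\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Under $\nu_0$, Markov's inequality and the learning constraint give $a(x)v(x)\ge1/2$ with probability at least $7/8$. On that event, the two gains $G^{(0)},G^{(1)}$ at the same transcript differ by at least $\frac18\sqrt{\nu/k}$. Integrate
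$$(g-G^{(0)})^2+(g-G^{(1)})^2\ge\tfrac12(G^{(0)}-G^{(1)})^2$$
against the smaller of the two transcript densities. The larger risk is then at least $\frac14\cdot\frac{\nu}{64k}\cdot\frac58$. ∎

## Appendix D: Calculations for the worked classes

**Arrays give cores.** In an $r\times s$ array with $2\le rs\le k$, let $U$ and $V$ be the labelings with $\lceil r/2\rceil$ and $\lceil r/2\rceil-1$ flips. They show that
$$D(k,rs/2)\ge r/2 .\tag{6}$$
If $\rho\ge r\ge1$ and $k\ge2r$, taking $s=\lfloor k/r\rfloor$ gives $D(k,k/4)\ge r/2$.

**Halfspaces.** Place $s$ points on the unit circle in each of $\lfloor p/2\rfloor$ orthogonal planes. Choose at most one point per circle, and let $w$ be their sum. Among these points, $\{x:\langle w,x\rangle\ge1\}$ contains exactly the chosen ones. Hence $\rho\ge\lfloor p/2\rfloor$. Now apply (1), (6) and $d=p+1$.

**Conjunctions.** Here $d=p$ and $|\mathcal H|=2^p$. Take a $(j,z)$-core with $z\ge8p$. By Appendix B.3, $r:=\lceil j/2\rceil\le p$.

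From a fixed $v_0\in V$, walk $2r-1$ steps alternately to $U$ and $V$, never reusing a coordinate. Each step to $U$ has more than $z-2r\ge z/2$ choices. Each step to $V$ is possible because fewer than $j$ coordinates have been used; make it in a fixed way. The endpoint differs from $v_0$ in exactly $2r-1$ coordinates, so it arises from at most $(2r)^r$ walks. Thus $(z/(4r))^r\le2^p$, which gives
$$D(k,z)\le\frac{2p}{\log_2(z/(4p))} .$$

For the reverse bound, let $Cp\le z\le\min(k/3,2^{p/5})$ and $t=\lceil2\log_2(z/p)\rceil$. Form $r=\lfloor p/(2t)\rfloor\ge1$ disjoint blocks of $2t$ variables. Row $i$ consists of the $2^t$ strings $(\sigma,\bar\sigma)$ on block $i$, where $\bar\sigma$ is the complement of $\sigma$, with all other variables equal to one.

Requiring every variable of block $i$ rejects all of row $i$. Requiring only the ones of a given string in that block accepts just that member of the row. Neither requirement affects other rows, so we have an $r\times2^t$ array.

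For large $C$, we have $r2^t\ge2z$. Keep $\lceil2z/r\rceil$ columns and apply (6). This gives $D(k,z)\ge p/(C\log(z/p))$, and (1) completes the proof.

**Parities.** The points of a star are linearly independent over $\mathbb F_2$, so $\mathfrak s\le p$.

**Networks.** For a fixed architecture, each prediction is determined by the signs of boundedly many polynomials of bounded degree in the $p$ parameters. Warren's bound, as used by Goldberg and Jerrum (1995), then allows $O(t^p)$ labelings of $t$ points. An $r\times s$ array requires $(s+1)^r$ labelings of $rs$ points. Letting $s\to\infty$ gives $\rho\le p$.

**Proof of Corollary 4.** If a box can drop one positive point and keep the others, that point is the unique extreme of the positives in one of $2p$ directions. Hence $D_b(k,2p)=0$. Algorithm 1 then reports its gain exactly and has expected error at most $4p/k$.

For the realized error, let row $i\le\lfloor p/2\rfloor$ consist of the points $(l,s+1-l)$, $1\le l\le s$, in coordinates $2i-1,2i$, with zeros elsewhere. Choose at most one point per row. The box from the origin to their sum contains exactly the chosen points. So $\rho\ge\lfloor p/2\rfloor$, and (1), (6) and $d=2p$ give order $p/k^2$.

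For the learner above, $\mathrm{err}(b)=G_b+\mathrm{err}(a)$ with $G_b$ known. Assessing the oracle potential is therefore equivalent to assessing this learner's error. That costs at least $\mathcal R\asymp p/k^2$, and the unused half of the labels attains this order. ∎
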